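# A Better-Than-2 Approximation for Generalized Steiner Network Problems with Additive Connectivity Loss $O(t^\eta)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of buying a cheapest set of edges, each at most once, that meets a proper requirement function on the cuts of a graph. Williamson, Goemans, Mihail and Vazirani obtained the factor $2k$, where $k$ is the largest requirement, and Jain obtained the factor 2. We go below 2 at the price of an additive loss in connectivity that depends only on the number $t$ of terminals. For every fixed $\eta>0$ there are a $\delta>0$ and a polynomial-time algorithm whose solution costs at most $2-\delta$ times the linear programming optimum and misses each cut requirement by $O(t^\eta)$. With a loss of $O(t/\epsilon^2)$ the factor becomes $4/3+\epsilon$, and $4/3$ is best possible relative to the linear program. Both guarantees are bicriteria: we do not improve Jain's factor when no loss is allowed.

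## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ vertices, $m$ edges and rational costs $c_e\ge0$. Write $\delta(S)$ for the set of edges with one end in $S$, and $\delta_F(S)$ for $\delta(S)\cap F$. Our subject is the integer program

$$(IP)\qquad \min\Big\{\sum_{e}c_ex_e\ :\ x(\delta(S))\ge f(S)\ \text{ for all } S\subseteq V,\quad x\in\{0,1\}^E\Big\}.$$

The function $f:2^V\to\mathbb N$ is given by an oracle and is *proper*. This means that $f(\emptyset)=0$, that $f(S)=f(V-S)$, and that $f(S\cup S')\le\max\{f(S),f(S')\}$ for disjoint $S,S'$. The generalized Steiner network problem is the case of a *pairwise* function, $f(S)=\max_{u\in S,v\notin S}r_{uv}$. A vertex $v$ is a *terminal* if $f(\{v\})>0$. We assume that $(IP)$ is feasible, and write $Z^*$ for the optimum of its relaxation to $x\in[0,1]^E$.

Williamson, Goemans, Mihail and Vazirani [18] found a solution of cost at most $2kZ^*$, where $k=\max_Sf(S)$. Goemans et al. [5] lowered the factor to $2(1+\frac12+\dots+\frac1k)$. Jain [12] lowered it to 2, which is still the best known. Our main result is the following.

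**Theorem 1.1** Let $f$ be a proper function with $t$ terminals. For any graph and any nonnegative costs, each of the following can be found in deterministic polynomial time.

(a) For fixed $0<\epsilon\le\frac12$, a set $F\subseteq E$ with $c(F)\le(\frac43+\epsilon)Z^*$ and $|\delta_F(S)|\ge f(S)-O(t/\epsilon^2)$ for all $S$.

(b) For a fixed integer $d\ge1$, a set $F\subseteq E$ with $c(F)\le(2-50^{-d})Z^*$ and $|\delta_F(S)|\ge f(S)-O(50^d\,t^{1/d})$ for all $S$.

The loss depends on neither $k$ nor $n$. The theorem says nothing about cuts whose requirement is below the loss. If the positive requirements are all at least $t^{\eta}$ for some fixed $\eta>0$, then (b) keeps a $1-o(1)$ fraction of each, as $t$ grows, with a ratio bounded away from 2. Lowering the requirements by $C$ and running Jain's algorithm guarantees only the ratio $2(1-C/k)$. Section 6 shows that $4/3$ cannot be improved relative to $Z^*$, even with three terminals and a loss of $o(k)$.

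As in [18], the algorithm works in phases. Each of our phases reduces the number of *disjoint violated sets*. When this number is small, the fractional edges of a vertex solution arrange themselves into a few paths and even cycles, and possibly many half-integral odd cycles. We remove the expensive odd cycles by descent on a concave potential. We round the paths and even cycles after cutting them in a few places.

The closest earlier result is that of Hershkowitz, Klein and Zenklusen [9] for the constant requirement $k$. They find a $(k-10)$-edge-connected spanning subgraph of cost at most $Z^*$. Nutov and Cohen [15] and Kumar and Swamy [14] reduced the constant 10, and the latter asked whether additive guarantees extend to more general survivable network design problems. To our knowledge, Theorem 1.1 is the first such guarantee below factor 2 for arbitrary requirements, costs and Steiner vertices. Without any loss, factors below 2 are known in special cases. These include unit costs with large average requirement [3], weighted tree augmentation [17], Steiner forest [1, 8], and 2-edge-connected spanning subgraphs with bounded cost ratio [19].

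Several ingredients are borrowed. Uncrossing and counting at a vertex follow Jain [12]. Edges that support the linear program but are never bought appear as ghost values in [9]. Our threads are related to half-integrality theorems for multiflows (see Hirai [10]). Alternating signs on half-integral cycles underlie Fukunaga's $4/3$-approximation for the terminal backup problem [2]. Cutting alternating paths to meet a few side constraints is a device from budgeted matching [6].

Section 2 states the Main Lemma, which summarizes one phase. Section 3 gives the algorithm for a phase, and Section 4 shows that it terminates in polynomial time. Section 5 proves the Main Lemma, Section 6 derives Theorem 1.1, and Section 7 lists open questions.

## 2 The Method

A *network* $N$ is a collection of weighted edges, not necessarily from $E$. Weights are nonnegative unless we say otherwise. The network *covers* $h$ if $N(\delta(S))\ge h(S)$ for all $S$, and $S$ is *tight* if equality holds. Two sets *cross* if they divide the ground set into four nonempty parts. We use four known facts about a proper function $h$.

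**(P1)** [5, 12] For any $B$ and $S$, after replacing $S$ by its complement if necessary, $h(B)+h(S)\le h(B\cap S)+h(B\cup S)$.

**(P2)** [4, 7] The cut constraints can be separated in polynomial time. Linear programs over them can therefore be solved in polynomial time, with an optimal vertex, constraints defining it, and an optimal dual solution.

**(P3)** [12] Suppose $B$ crosses a member $S$ of a cross-free family $\mathcal L$. Then the two sets given by (P1) cross fewer members of $\mathcal L$ than $B$ does. If $B$ and $S$ are tight for a network covering $h$, then so are these two sets, and the two pairs have the same sum of cut vectors on the edges of positive weight. Thus a cross-free family of tight sets can be extended, by repeated uncrossing, until it spans the cut vector of any given tight set. An optimal dual solution can also be given cross-free support in polynomial time [11].

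Call $S$ *violated by* $F_0\subseteq E$ if $|\delta_{F_0}(S)|<h(S)$. Let $\ell(h,F_0)$ be the largest number of disjoint violated sets.

**(P4)** [16] If $h$ is pairwise, the minimal violated sets are subtrees of some tree on $V$, and a smallest set of vertices meeting all of them can be found in polynomial time. Packing and covering numbers agree for subtrees of a tree, so this set has $\ell(h,F_0)$ vertices.

The input of a phase consists of a pairwise integer function $h$, a set $F_0$ of edges already bought, and a vector $x^0\in[0,1]^E$ that covers $h$ and equals 1 on $F_0$. The costs on $F_0$ are set to zero. Put $Z=\sum_e c_ex^0_e$ and $\ell=\ell(h,F_0)$.

**Lemma 2.1 [Main Lemma]** Fix rationals $0<\gamma<\frac23$ and $0<\epsilon\le1$, and let $\tau=\frac12+\frac34\gamma$. In polynomial time one can find $F\supseteq F_0$, $x\in[0,1]^E$ and $u\in\mathbb R_+^V$ such that:

(i) $|\delta_F(S)|+u(S)\ge h(S)-\frac12$ for all $S$, and $u(V)=O\big(\frac{\ell}{\epsilon(1-\tau)}\big)$;

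(ii) $x(\delta(S))\ge h(S)-\frac12$ for all $S$;

(iii) $c(F)\le(2-\gamma+2\epsilon)Z$;

(iv) if $\gamma\le\frac2{23}$, then $c(F)+(2-23\gamma)\sum_{e\notin F}c_ex_e\le(2-\gamma+2\epsilon)Z$.

Parts (i) and (iii) will give Theorem 1.1(a). For Theorem 1.1(b) we lower all requirements by some $C$ after a phase. By (i), at most $u(V)/C$ disjoint violated sets remain. By (ii), $x$ supplies the input of the next phase, and (iv) pays for that phase.

## 3 The Algorithm for One Phase

The lemma is trivial if $\ell=0$ or $Z=0$, so assume that both are positive. Let $A$ be a set of $\ell$ vertices meeting all violated sets. Put $\rho=2-\gamma$ and $\beta=\frac23$, so that $\rho>2\beta$. Define

$$\psi(s)=\min\{\rho s,\ \tfrac\rho2+\beta(s-\tfrac12)\}.$$

This concave function has its breakpoint at $\frac12$, and $\psi(\tau)=1$.

Join every two vertices of $A$ by an auxiliary edge, and let $w\ge0$ be the vector of weights of these edges. We maintain a set $H\supseteq F_0$ of bought edges and a network $N=x+w$ covering $h$, where $x\in[0,1]^E$ and $x=1$ on $H$. With $\omega=n^{-2}$ and $\mu=2Zn^4$, the potential is

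$$\Theta=c(H)+\sum_{e\notin H}c_e\psi(x_e)+\mu\sum_{ab}(w_{ab}-\omega)^2 .$$

The algorithm is shown in Figure 1. The terms in line 4 are defined below.

> 1. $x\leftarrow x^0$; $w\leftarrow\omega\mathbf 1$; $H\leftarrow F_0$.
> 2. For each $e\notin H$, let $\psi_e$ be an affine piece of $\psi$ that agrees with $\psi$ at $x_e$. Replace $(x,w)$ by a feasible pair minimizing $\Theta$ with the $\psi_e$ in place of $\psi$. Choose $x$ to be a vertex of the polytope obtained by fixing $w$.
> 3. If some $e\notin H$ has $x_e\ge\tau$, add $e$ to $H$, set $x_e\leftarrow1$, and go to 2.
> 4. Construct the threads. If an odd cycle has cost at least $\epsilon Z/m$, change $(x,w)$ as in Lemma 4.2 and go to 2.
> 5. Round $x$ as in Section 5.
>
> Figure 1: The algorithm for one phase.

Since $h$ is pairwise, flow variables turn line 2 into a convex quadratic program of polynomial size. It can be solved exactly in polynomial time [13].

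No line increases $\Theta$, which starts at no more than $\rho Z$. After line 2 we therefore have

$$c(H)+\sum_{e\notin H}c_e\psi_e(x_e)+\mu\sum_{ab}(w_{ab}-\omega)^2\le\rho Z.\tag{1}$$

In particular $w_{ab}\le2\omega$, so $w(\delta(S))\le\frac12$ for every $S$. This proves (ii). Optimality also gives $w_{ab}\ge\omega$.

**The tree.** At line 4, call $e\in E$ *fractional* if $0<x_e<1$. The pair $(x,w)$ minimizes the linear function given by the gradient of the objective of line 2. By linear programming duality and (P3), there are multipliers $y_S\ge0$ on a cross-free family $\mathcal L$ of tight sets such that $\lambda(e)=\sum_{S:e\in\delta(S)}y_S$ satisfies

$$\lambda(e)=\sigma_ec_e\ \text{ for fractional } e,\qquad \lambda(ab)=2\mu(w_{ab}-\omega)\ \text{ for auxiliary } ab.\tag{2}$$

Here $\sigma_e\in\{\beta,\rho\}$ is the slope of $\psi_e$.

Discard the members of $\mathcal L$ whose cuts contain no fractional or auxiliary edge. Using (P3), extend $\mathcal L$ until its cut vectors have full rank on the fractional edges, giving the new members multiplier zero. We identify a set with its complement. Every member of $\mathcal L$ is violated by $F_0$, so it has a vertex of $A$ on each side.

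Represent $\mathcal L$ by a tree $R$ in the usual way. Each vertex of $G$ lies in a *node* of $R$, and the edges of $R$ define the cuts of $\mathcal L$. Every leaf contains a vertex of $A$. The *route* of an edge is the path in $R$ between the nodes containing its ends. A *branch* at a node $p$ is the set of vertices in one component of $R-p$. A set is *local* to $p$ if it splits no branch at $p$.

A node is *plain* if it has degree two, contains no vertex of $A$, and contains zero or two ends of fractional edges. All other nodes are *special*. The special nodes divide $R$ into paths, which we call *chains*.

Consider a node of degree two with no vertex of $A$. Subtracting its two tight constraints shows that a signed sum of the fractional values ending there is an integer. By full rank, no fractional edge has both ends in one node. So the node cannot contain exactly one end. If it contains two, belonging to edges $e$ and $e'$, there are two possibilities:

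- The routes leave in different directions and $x_e=x_{e'}$. The node is *straight*.
- The routes leave in the same direction and $x_e+x_{e'}=1$. The node is a *turn*.

Linking fractional edges at plain nodes partitions them into *threads*. A thread is either a path whose two ends lie in special nodes, or a cycle. A cycle is *odd* or *even* according to its number of turns. Every edge of an odd cycle has value $\frac12$.

**Lemma 3.1** There are at most $6\ell$ special nodes, at most $6\ell$ paths, and at most $6\ell$ even cycles.

**Proof:** Let $b$ be the number of nodes that meet $A$ or have degree other than two. Since $R$ has at most $\ell$ leaves, all meeting $A$, we have $b\le2\ell$. Let these nodes contain $a$ ends of fractional edges. Of the other nodes, let $n_2$ contain two ends, and let $n_3$ contain three or more, with $a'\ge3n_3$ ends in total.

Let $q$ be the number of fractional edges. The two cuts at a degree-two node without ends agree on the fractional edges, so full rank gives $q\le b+n_2+n_3$. Also $2q=a+2n_2+a'$. Hence $a+a'/3\le2b$. It follows that $b+n_3\le6\ell$ and $a+a'\le12\ell$, which are the first two bounds.

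Give the edges of an even cycle signs $\pm1$ that change exactly at the turns. This vector has the same value on all cuts of any one chain. There are fewer than $6\ell$ chains. With more than $6\ell$ even cycles, a nonzero combination of their vectors would vanish on all of $\mathcal L$, contradicting full rank. ■

The next lemma is our test of feasibility. We allow new vertices to be placed in special nodes, and extend $h$ by ignoring them.

**Lemma 3.2** Let $N'$ be a network containing $H$ with weight 1. Suppose that the ends of its other edges in plain nodes are the fractional ends of $N$, with the same vertices and directions, and with new weights in $[0,1]$. The weight of an end may be shared among several edges. If every member of $\mathcal L$ is tight for $N'$, and $N'$ meets the requirement of every set local to a special node, then $N'$ covers $h$.

The conclusion survives the addition of *links* at any plain nodes whose two ends have weight $\frac12$ in $N'$. A link is an edge of weight in $[-\frac12,0]$ between the vertices of these two ends, and each node receives at most one.

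**Proof:** Among the sets whose requirement is not met, take a set $B$ crossing the fewest members of $\mathcal L$. Suppose it crosses $S$, oriented as in (P1). Edges between $B-S$ and $S-B$ lie in $\delta(S)$, so they are not links and have nonnegative weight. The submodular inequality therefore holds for $B$ and $S$. Since $S$ is tight, the requirement of $B\cap S$ or of $B\cup S$ is not met. By (P3) this contradicts the choice of $B$.

Thus $B$ crosses no member. Direct each edge of $R$ away from a side that $B$ does not split. Then $B$ is local to any sink $p$, and by hypothesis $p$ must be plain. Up to complementation, $B$ is $X$ or $S\cup X$, where $S$ is a branch at $p$ and $X$ is a set of vertices in $p$.

If $B=X$, then $B$ misses $A$, so $F_0$ meets its requirement. A link in $\delta(X)$ is offset by the end of weight $\frac12$ in $X$.

Now let $B=S\cup X$. If $X$ contains both ends or neither, then $B$ has the same slack as in $N$, because the two cuts at $p$ remain tight. If $X$ contains one end, of weight $s$, then apart from the link its slack is $j+s$ or $j-s$ for a fixed integer $j$. This was nonnegative for the original $s\in(0,1)$. It is therefore at least $\min\{s,1-s\}$ for every $s\in[0,1]$, which also offsets a link when $s=\frac12$. ■

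## 4 Removing Odd Cycles

The routes of the edges of a cycle form a closed walk in $R$. We view it as a cyclic sequence of *steps*, that is, directed edges of $R$. A *reversal* is a step followed by its opposite. Reversals occur exactly at the turns of the cycle.

A *detour* is a closed subwalk with three properties:

- it contains an odd number of reversals;
- its last step is opposite to its first;
- its first step, the step preceding it, and the step following it use three different tree edges.

**Lemma 4.1** A closed walk in a tree with an odd number of reversals contains three disjoint detours such that each of the three gaps between them, possibly empty, contains an even number of reversals.

**Proof:** We use induction on the number of reversals. The reversals divide the walk into *runs*, each a simple path. There are at least three runs, since a single run cannot be closed. The *overlap* at a reversal is the common part of the two runs meeting there.

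Suppose the overlaps at the two ends of some run share a tree edge. The preceding and following runs then traverse this edge in the same direction. Replace the subwalk from the first of these traversals to the second, inclusive, by a single step. This removes exactly two reversals. Apply induction and restore the subwalk. It begins and ends with the step that replaced it and contains two reversals, so all the required properties persist.

Otherwise the two overlaps on each run are edge-disjoint, and each is a proper part of the run. At every reversal, going out and back along the overlap is then a detour. Take the detours at three consecutive reversals. ■

**Lemma 4.2** If an odd cycle $Q$ has $c(Q)\ge\epsilon Z/m$, then in polynomial time we can decrease $\Theta$ by $\Omega(Z/(mn)^4)$. The constant depends only on $\gamma$ and $\epsilon$.

**Proof:** We construct three moves and show that one of them suffices.

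*Signs.* Let $D_1,D_2,D_3$ be the detours of Lemma 4.1, in cyclic order. Define $s^i$ on the steps of the walk as follows. It is 0 on $D_i$, it is $+1$ on the step after $D_i$, and from there on it changes sign at each reversal. By parity it is also $+1$ on the step before $D_i$.

A gap and a detour together contain an odd number of reversals. Hence $s^1=-s^2$ from the end of $D_2$ to the start of $D_1$, and likewise cyclically. So every step receives both signs among $s^1,s^2,s^3$.

Let $Y_i$ be the set of edges of $Q$ whose routes contain a step of $D_i$. They are consecutive on $Q$. The detour starts and ends at a node of degree at least three. This node is therefore interior to the routes of the first and last edges of $Y_i$. These two edges are different, since a route is a simple path.

Let $g_i$ be a new edge from the initial vertex of $Y_i$ to its final vertex. Its route consists of the parts of those two routes outside $D_i$. For $e\in Q-Y_i$, the sign $s^i$ is constant on the route of $e$; call it $z^i_e$. Put $z^i_e=1$ for $e\in Y_i$, and define the signed network

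$$\Delta^i=g_i+\sum_{e\in Q-Y_i}z^i_e\,e .$$

Its edges form a closed sequence linked at plain nodes. Consecutive coefficients are equal at straight nodes and opposite at turns. Its routes consist of exactly the steps outside $D_i$, with the signs $s^i$.

*Compensation.* Call two signed networks *equivalent* if they agree on the cuts of $\mathcal L$ and on the cuts of all sets local to special nodes. Moving an end within a plain node preserves equivalence. So does subdividing an edge at a vertex of a plain node on its route, because each of these cuts has that vertex on the same side as one of the ends.

For every plain node and each of its two branches, fix a vertex of $A$ in that branch. Extend each edge $e$ of $\Delta^i$ beyond both ends to these vertices, obtaining an auxiliary edge $\hat e$. Then $\hat e$ is equivalent to $e$ plus two tails. In $\sum_e\Delta^i_e\hat e$, the two tails at a turn cancel. The two tails at a straight node are together equivalent to a single auxiliary edge with coefficient $\pm1$. Consequently there is a vector $v^i$ on the auxiliary edges such that $\|v^i\|_1\le2m$ and $\Delta^i+v^i$ is equivalent to zero.

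*Feasibility.* Let $0<\xi\le\omega/(2m)$. The network $N+\xi(\Delta^i+v^i)$ is nonnegative and satisfies the hypotheses of Lemma 3.2. It still covers $h$ after we add a link of weight $-\xi$ between each two consecutive edges of $Y_i$.

The edges of $Y_i$ and these links form a walk between the ends of $g_i$. Hence every cut containing $g_i$ contains an edge of $Y_i$ or a link. Replacing $\xi g_i$ and the links by an extra weight $\xi$ on each edge of $Y_i$ thus decreases no cut. It follows that $(x+\xi z^i,\ w+\xi v^i)$ covers $h$.

*Cost.* By (2) and equivalence, the derivative of the penalty term along $v^i$ is

$$\sum_{ab}v^i_{ab}\lambda(ab)=-\sum_e\Delta^i_e\lambda(e)=-\sum_{\text{steps }j}s^i_j\,y_j ,$$

where $y_j$ is the multiplier of the tree edge used by step $j$. Since $x_e=\frac12$ on $Q$, the term $c_e\psi(x_e)$ changes at rate $\beta c_e$ if $z^i_e=1$, and at rate $-\rho c_e$ if $z_e^i=-1$.

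Add the derivatives of $\Theta$ for the three moves, and assign each step to the edge $e$ whose route contains it. We have $z^i_e=-1$ exactly when $s^i=-1$ on the steps of $e$. This happens for one or two values of $i$.

- If it happens once, then $\sum_is^i_j\ge0$ on each step of $e$. The edge contributes at most $(2\beta-\rho)c_e$.
- If it happens twice, then $\sum_is^i_j=-1$. The edge contributes $(\beta-2\rho)c_e+\lambda(e)\le(\beta-\rho)c_e$.

So some move has derivative at most $-\kappa c(Q)$, where $\kappa=(\rho-2\beta)/3$. It decreases $\Theta$ by at least $\xi\kappa\epsilon Z/m-4\mu m^2\xi^2$. The choice $\xi=\kappa\epsilon/(16m^3n^4)$ makes this $\kappa^2\epsilon^2Z/(32m^4n^4)$. ■

Line 3 enlarges $H$ at most $m$ times. Since $0\le\Theta\le2Z$, line 4 returns to line 2 only $O((mn)^4)$ times. The program in line 2 depends on earlier iterations only through $H$ and the choice of affine pieces, so the sizes of the numbers do not accumulate. The algorithm therefore reaches line 5 in polynomial time.

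## 5 Proof of Lemma 2.1

Let $x$, $w$ and $H$ be as they are at line 5. This is the vector $x$ of the lemma. The odd cycles have total cost at most $\epsilon Z$, and we leave their weights unchanged. We modify the other threads with the help of *ghost edges*, which will not be bought. Throughout, the network covers $h$ and every member of $\mathcal L$ stays tight.

**Threads without turns.** Such a thread is a path whose edges have a common value and whose routes concatenate to a path in $R$. Replace it by one ghost edge of that value between its ends. The new network is equivalent to the old one, so Lemma 3.2 applies.

Let $U$ be the set of edges on the remaining paths and even cycles. Each of these threads has a turn, so its values are some $\theta$ and $1-\theta$, both less than $\tau$. Thus

$$1-\tau<x_e<\tau\qquad(e\in U).\tag{3}$$

By (1), $c(U)\le2Z/(1-\tau)$.

**Cutting the threads.** Call an edge *long* if its route contains a special node. The first and last edges of a path are long. Every even cycle also has a long edge. Otherwise it would stay inside one chain and miss the end cuts of that chain, and its signed vector would vanish on all of $\mathcal L$.

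Put $\Lambda=\epsilon Z/(36\ell)$. On each thread in $U$ we select long edges, from the first edge to the last. For a cycle we start and finish at the same long edge. From a selected edge, advance to the farthest long edge such that the edges strictly between the two cost at most $\Lambda$. If there is none, advance to the next long edge.

Any two consecutive advances pass over cost more than $\Lambda$. By Lemma 3.1, the number of selected edges is

$$O(\ell+c(U)/\Lambda)=O\Big(\frac{\ell}{\epsilon(1-\tau)}\Big).\tag{4}$$

Place a new vertex, its *hub*, in each special node. Replace each selected edge by a path of ghost edges of the same weight, passing in order through the hubs on its route. No cut decreases, and the cuts of $\mathcal L$ do not change.

The threads in $U$ now fall into *pieces*. A piece begins with a ghost edge from a hub, continues through plain nodes along edges of $E$, and ends with a ghost edge to a hub. Either its edges from $E$ cost at most $\Lambda$, and we call it *cheap*, or none of them is long. Ghost edges outside the pieces keep their weights from now on.

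**Making most pieces integral.** Give each piece a variable $\theta\in[0,1]$, the weight of its first edge. The relations at straight nodes and turns determine all its other weights as $\theta$ or $1-\theta$. Consider the polytope of those assignments for which the network covers $h$ and $\mathcal L$ is tight. It is nonempty, and by (P2) we can compute a vertex.

We claim that at most $36\ell$ variables are fractional at this vertex. The relations at plain nodes propagate tightness along each chain. By Lemma 3.2, the polytope is therefore described by the bounds on the variables and by constraints for sets local to special nodes. These include equalities for the branches.

Fix a special node $p$. Sets local to $p$ are closed under intersection, union and complement. So by (P3) the tight ones are spanned, on the fractional variables, by a cross-free subfamily. An edge of variable weight has its ends at hubs or in plain nodes. The coefficients of a local constraint thus depend only on which branches the set contains and whether it contains the hub of $p$.

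A cross-free family on $\deg(p)+1$ objects has at most $2(\deg(p)+1)$ distinct cuts. There are at most $6\ell$ special nodes, and their degrees sum to at most $12\ell$. The total rank is at most $36\ell$, as claimed.

**The remaining pieces.** Consider a fractional piece that is not cheap. Its edges from $E$ lie inside one chain, and its two ghost edges lead to hubs at the ends of that chain. Changing $\theta$ changes all cuts of the chain by the same amount.

If the two ghost edges lead to the same hub, this amount is zero, since the piece misses the cut at the other end of the chain. We set $\theta=0$. If they lead to different hubs, they change at the same rate, so both have weight $\theta$. We set $\theta=0$ and add a ghost edge of the former weight between the hubs. In both cases the new network is equivalent to the old one, and Lemma 3.2 applies.

Let $U_1$ be the set of edges of $U$ that now have weight 1. Let $F$ consist of $H$, $U_1$, the odd cycles, and the edges from $E$ in the cheap fractional pieces. The last two groups cost at most $\epsilon Z+36\ell\Lambda=2\epsilon Z$.

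**Proof of (i).** Let $u_v$ be the total weight of the ghost edges at $v\in V$. For $S\subseteq V$, place all hubs outside $S$. The edges from $E$ contribute at most $|\delta_F(S)|$ to the cut. The ghost edges contribute at most $u(S)$, and the auxiliary edges at most $\frac12$. Each selected edge and each thread without turns adds at most 2 to $u(V)$. Now (i) follows from (4).

**Proof of (iii).** The sum of $\lambda(e)$ times the weight of $e$, over all edges of the network, always equals $\sum_Sy_Sh(S)$. While processing $U$ we changed only the weights on $U$ and introduced ghost edges of nonnegative weight. By (2),

$$\sum_{e\in U_1}\sigma_ec_e\le\sum_{e\in U}\sigma_ec_ex_e .\tag{5}$$

Each $\psi_e$ has slope $\sigma_e$ and satisfies $\psi_e(0)\ge0$ and $\psi_e(1)\ge1$. Hence

$$c(U_1)\le\sum_{e\in U}c_e\psi_e(0)+\sum_{e\in U_1}\sigma_ec_e\le\sum_{e\in U}c_e\psi_e(x_e).$$

Together with (1) this gives $c(H)+c(U_1)\le\rho Z$, and (iii) follows.

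**Proof of (iv).** Let $\rho'=2-23\gamma$ and $U_0=U-U_1$. Since $\gamma\le\frac2{23}$, we have $\tau\le\frac47$ and $0\le\rho'\tau\le1-10\gamma$. From (3) and (5),

$$\tfrac23\cdot\tfrac37\,c(U_1)\le\sum_{e\in U_1}\sigma_ec_e(1-x_e)\le\sum_{e\in U_0}\sigma_ec_ex_e\le2\cdot\tfrac47\,c(U_0).$$

So $c(U_0)\ge c(U)/5$. On $U$ we also have $\psi(x_e)\ge\rho(1-\tau)\ge1-2\gamma$. Therefore

$$c(U_1)+\rho'\sum_{e\in U_0}c_ex_e\le c(U)-10\gamma\,c(U_0)\le(1-2\gamma)c(U)\le\sum_{e\in U}c_e\psi(x_e).$$

For $e\notin H\cup U$ we have $x_e<\tau$, and concavity gives $\rho'x_e\le x_e/\tau\le\psi(x_e)$. Add these bounds, apply (1), and include the $2\epsilon Z$ spent on the other edges of $F$. This proves (iv). Part (ii) was proved in Section 3. ■

## 6 Overall Performance Guarantee

We first pass from proper functions to pairwise ones. Let $x^*$ be an optimal solution of the relaxation of $(IP)$. For terminals $u,v$, let $r_{uv}$ be the maximum $u$–$v$ flow under the capacities $x^*$, rounded down. Set $r_{uv}=0$ for all other pairs, and let $h^*$ be the resulting pairwise function.

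**Lemma 6.1** The vector $x^*$ covers $h^*$. Moreover $h^*\ge f$ and $\ell(h^*,\emptyset)\le t$.

**Proof:** Only $h^*\ge f$ needs an argument. Adding a non-terminal to a set cannot increase $f$. By symmetry, removing one cannot either. So $f(S)$ depends only on the terminals in $S$.

Let $f(S)=p\ge1$. Delete the edges of weight less than $p$ from a Gomory–Hu tree of $x^*$. The complement of each resulting component is a disjoint union of sets whose cuts have $x^*$-value less than $p$. Hence $f<p$ on each component, and on every union of components. So $S$ must separate two terminals $u,v$ of one component, and then $r_{uv}\ge p$. ■

**Proof of Theorem 1.1:** We may take $\epsilon$ rational. For (a), apply Lemma 2.1 to $(h^*,\emptyset,x^*)$, with $\gamma=\frac23-\frac\epsilon3$ and with $\epsilon/3$ in place of $\epsilon$. Then $1-\tau=\epsilon/4$, and parts (i) and (iii) give the result.

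For (b), let $\delta_d=\frac12\cdot46^{1-d}$. We prove the following by induction on $d$: for any input $(h,F_0,x^0)$ of a phase, we can find a set of edges of cost at most $(2-\delta_d)Z$ that misses each requirement by $O(46^d\ell^{1/d})$. The case $d=1$ is the argument for (a) with $\epsilon=\frac16$.

Let $d\ge2$ and $\ell\ge1$. Apply Lemma 2.1 with $\gamma=\delta_{d-1}/23=2\delta_d$ and $\epsilon=\delta_d/2$. Then $u(V)\le K\ell/\delta_d$ for an absolute constant $K\ge1$. Put

$$C=\lceil K\ell^{1/d}/\delta_d\rceil,\qquad h'=\max\{h-C,0\}.$$

The function $h'$ is pairwise. By (ii), it is covered by the vector $x'$ obtained from $x$ by raising the edges of $F$ to 1. If $|\delta_F(S)|<h'(S)$, then integrality and (i) give $u(S)>C$. Hence $\ell(h',F)\le\ell^{1-1/d}$.

Apply the induction hypothesis to $(h',F,x')$ and add $F$ to the result. By (iv), the total cost is at most

$$c(F)+(2-\delta_{d-1})\sum_{e\notin F}c_ex_e\le(2-\delta_d)Z .$$

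The loss is $C$ plus the loss of the recursive call. Since $\ell(h',F)^{1/(d-1)}\le\ell^{1/d}$, the losses sum to $O\big(\ell^{1/d}\sum_{i\le d}1/\delta_i\big)=O(46^d\ell^{1/d})$. Starting from $(h^*,\emptyset,x^*)$ proves (b). ■

As in [9], the loss can be moved from the solution to the benchmark.

**Corollary 6.2** Let $C$ be an integer upper bound on the loss in either part of Theorem 1.1, and let $\alpha$ be the corresponding ratio. Obtain $f^+$ from $f$ by adding $C$ to every positive value. If $G$ can meet $f^+$, with linear programming optimum $Z^+$, then a feasible solution of $(IP)$ of cost at most $\alpha Z^+$ can be found in polynomial time.

**Proof:** The function $f^+$ is proper and has the same terminals as $f$. Apply the theorem to it. ■

**Proposition 6.3** For every $k$ there is an instance with three terminals, each pair having requirement $k$, in which any set of edges that misses no requirement by more than $C$ costs at least $(\frac43-\frac{2C}k)Z^*$.

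**Proof:** Take $k$ disjoint triangles with edges of cost 1. For $i=1,2,3$, join terminal $i$ to the $i$th vertex of every triangle by an edge of cost 0. Weight 1 on the free edges and $\frac12$ on the triangle edges is feasible, so $Z^*\le3k/2$.

Given $F$, call a triangle vertex *used* if it meets a triangle edge of $F$. Consider the set consisting of terminal $i$ and its unused neighbors. Its cut shows that terminal $i$ has at least $k-C$ used neighbors. A triangle with $j$ edges in $F$ has at most $j+1$ used vertices. Hence $c(F)\ge3(k-C)-k=2k-3C$. ■

In particular, the cost bound $Z^*$ of [9] does not extend to general requirements with a loss of $o(k)$.

## 7 Concluding Remarks

Whether the factor 2 can be beaten for $(IP)$ with no loss in connectivity remains open. A more accessible question is whether one constant below 2 can be combined with a loss that is constant, or polylogarithmic in $t$. Our saving shrinks geometrically with the number of phases for a specific reason: a phase may buy some edges of a thread with turns, and a later phase may then buy the others. A way to withdraw the earlier purchase might give the ratio $4/3+\epsilon$ with a much smaller loss.
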